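# Resilient Consensus With Finitely Many Transmissions in Robust Networks of Unknown Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study event-based consensus in fixed, synchronous directed networks with $N$ regular agents and at most $F$ malicious broadcasting agents. Wang and Ishii proved that on $(F+1,F+1)$-robust graphs an error level $c$ is attained if the triggering threshold is exponentially small in $N$ relative to $c$. We remove this restriction, under the same graph condition, with two deterministic protocols that keep a record of past messages but need no identifiers and no bound on $N$. The first rounds the initial broadcasts to a grid and retains the scalar messages and the trigger of Wang and Ishii. It reaches exact consensus for every threshold below the grid spacing and then stops transmitting. The second uses longer messages, keeps arbitrary real states within their initial range, and attains any error level $c\ge0$ with finitely many transmissions. For $c>0$, each agent transmits $O(N(N+B)\log(NB))$ times under any attack, where $B$ is the number of bits of relative accuracy. For $c=0$, the number is at most $N^{O(N)}$. We also show that no deterministic, anonymous protocol for networks of unknown size can have a bound independent of $N$.

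## I. Introduction

Agents that coordinate over a wireless network face two constraints. Some of them may be controlled by an attacker, and the others can afford only a limited number of broadcasts. A consensus protocol for such a network should reach a prescribed accuracy and then fall silent, whatever the attacker does.

The standard local defense is the family of mean subsequence reduced (MSR) algorithms, in which an agent discards the most extreme values it receives [2], [3]. Against $F$ malicious agents, they succeed exactly on $(F+1,F+1)$-robust graphs [2]. Wang and Ishii [1] introduced an event-based version, E-MSR, in which an agent transmits only after its state has moved by more than a threshold that tends to $c_0$. Their main theorem guarantees the error level $c$ on the same graphs provided that

$$
c_0\le \frac{\gamma^N c}{4N}, \tag{1}
$$

where $N$ is the number of regular agents and $\gamma\le 1/2$ bounds the weights from below. Their second protocol allows $c_0$ of order $\gamma^{N-1}c$. The extensions to ternary control [4] and to multi-hop communication with delays [5] also have exponentially small thresholds. In all these results the designer must know a bound on $N$, exact consensus requires a vanishing threshold, and the theorems give no bound on the number of transmissions.

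In this paper, we remove these three limitations. We keep the fixed synchronous network, the adversary model and the necessary and sufficient graph condition of [1], and give two protocols that use no information on the size of the network.

1. Protocol 1 has the messages and the trigger of E-MSR. It rounds the initial broadcasts to a grid coarser than the threshold, and reaches exact consensus after finitely many transmissions. If outputs must stay within the unrounded initial range, any threshold smaller than $c$ gives the error level $c$, in place of (1) (Theorem 1).
2. Protocol 2 transmits an interval and a finite set of numbers. It keeps real states within their initial range and attains any error level $c\ge0$. For $c>0$, the number of transmissions is polynomial in $N$ and in the number of bits of accuracy. For $c=0$, it is bounded by a superpolynomial function of $N$ alone (Theorem 2).

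The update rule has to change, because the error of E-MSR can really be exponential in $N$ (Section V). The price is memory, since our agents keep counts of what their neighbors have broadcast.

The main difficulty is that an agent that does not know the size of the network can never be sure that consensus has been reached. It must remain ready to react, and the attacker may try to make it react forever. We resolve this with counters that an agent may not advance while $F+1$ neighbors lag behind it. On a robust graph, either all regular counters eventually stop, or all of them eventually advance at every step. In both cases the neighbors can follow them without further messages.

Several ingredients have precedents. Counters limited by those of the neighbors were used in [6] to detect termination in fault-free networks of known diameter. The MinMax algorithms of Charron-Bost and Moran [7] reach stabilizing consensus in the sense of [8] in anonymous rooted networks of unknown size. They are the closest relatives of Protocol 1, but they communicate in every round and do not treat malicious agents. Repeating a claim made by $F+1$ neighbors comes from reliable broadcast [9]. The interval updates of Protocol 2 are a trimmed form of the amortized midpoint algorithm [10]. Our contribution is the analysis of the counters under attack (Lemma 2) and their use to end communication.

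Exact agreement is known in other settings. Integer states can be brought to agreement almost surely by randomized MSR algorithms [11], and an event-triggered version appears in [12]. Finite-time resilient consensus with continuous communication is obtained in [13]. Exact consensus under local broadcast is solved in [14] for agents that know the graph. Transmission stopping without adversaries is studied in [15].

The paper is organized as follows. Section II states the problem. Section III presents the counting rule and Protocol 1. Section IV treats Protocol 2 and the lower bound. Section V gives an example, and Section VI concludes.

## II. Event-Based Resilient Consensus Problem

### A. Preliminaries on graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a fixed directed graph with $n\ge F+2$ nodes and no self-loops. The neighbors of $i$ are the nodes $j$ with $(j,i)\in\mathcal E$, that is, those to which $i$ listens.

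**Definition 1** ([2]). For $\mathcal U\subseteq\mathcal V$, let $\mathcal X^r_{\mathcal U}$ consist of the nodes of $\mathcal U$ with at least $r$ neighbors outside $\mathcal U$. The graph is *$(r,s)$-robust* if all disjoint nonempty sets $\mathcal V_1,\mathcal V_2$ satisfy $\mathcal X^r_{\mathcal V_1}=\mathcal V_1$, or $\mathcal X^r_{\mathcal V_2}=\mathcal V_2$, or $|\mathcal X^r_{\mathcal V_1}|+|\mathcal X^r_{\mathcal V_2}|\ge s$.

### B. Event-based communication

All agents start at time $0$. *Step $k$* is the transition from time $k$ to time $k+1$. Agent $i$ has a state $x_i(k)\in\mathbb R$ and a current message. It transmits the message at time $0$, and afterwards only when the message changes. There are no losses or delays, so in step $k$ each agent knows the messages of its neighbors up to time $k$.

In [1] the message is a number $\hat x_i(k)$, and $\hat x_i(0)$ may differ from $x_i(0)$. With $c_0,c_1\ge0$ and $\alpha>0$, it evolves as

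$$
\hat x_i(k+1)=\begin{cases}x_i(k+1)&\text{if } |x_i(k+1)-\hat x_i(k)|>c_0+c_1e^{-\alpha k},\\ \hat x_i(k)&\text{otherwise.}\end{cases}\tag{2}
$$

We call a protocol *size-free* if it is deterministic and is the same for all agents and all graphs. An agent may use only $F$, the design parameters, the time, its initial state, and the messages received on each of its incoming links.

### C. Adversary model and resilient consensus

An unknown set $\mathcal A$ of at most $F$ agents is malicious (the *$F$-total model*). The others form the set $\mathcal R$ of regular agents, and $N=|\mathcal R|\ge2$. A malicious agent chooses its messages arbitrarily, with full knowledge of the system, but all agents listening to it receive the same message. Missing or ill-formed messages are ignored, and at time $0$ they are replaced by a fixed default.

**Definition 2.** A protocol reaches *resilient consensus at the error level $c$* with safety interval $\mathcal S$ if the following hold for every $\mathcal A$, every attack and all initial states:

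1. Safety condition: $x_i(k)\in\mathcal S$ for all $i\in\mathcal R$ and all $k$.
2. Consensus condition: $\limsup_{k\to\infty}|x_i(k)-x_j(k)|\le c$ for all $i,j\in\mathcal R$.

We write $\mathcal S_0=[\min_{i\in\mathcal R}x_i(0),\max_{i\in\mathcal R}x_i(0)]$ for the initial range.

Call a set $\mathcal U\subseteq\mathcal V$ *closed* if it contains a regular agent and each of its regular agents has at most $F$ neighbors outside $\mathcal U$. The next lemma restates facts from [2] in this language.

**Lemma 1.**

1. If $\mathcal G$ is $(F+1,F+1)$-robust, then any two closed sets intersect, and $N\ge F+1$.
2. Otherwise there are two disjoint closed sets for some $\mathcal A$ with $|\mathcal A|\le F$.
3. Adding edges, or adding a node with at least $2F+1$ neighbors, preserves $(F+1,F+1)$-robustness.

*Proof.* 1) If $\mathcal V_1,\mathcal V_2$ are disjoint and closed, then $\mathcal X^{F+1}_{\mathcal V_1}\cup\mathcal X^{F+1}_{\mathcal V_2}\subseteq\mathcal A$, and all three conditions of Definition 1 fail. Splitting $\mathcal V$ into two nearly equal parts shows that $\lceil n/2\rceil\ge F+1$. Hence $n\ge2F+1$ and $N\ge F+1$.

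2) Take sets violating Definition 1 and let $\mathcal A=\mathcal X^{F+1}_{\mathcal V_1}\cup\mathcal X^{F+1}_{\mathcal V_2}$.

3) The claim for edges is immediate. After adding the node, every closed set contains an old regular agent. Indeed, if it contains the new agent as a regular member, it contains $F+1$ of its neighbors, and one of these is regular. Two disjoint closed sets would thus restrict to disjoint closed sets of the old graph. Now apply 1) and 2). ∎

## III. Counting Protocols for Event-Based Consensus

### A. The counting rule

A *counter system* assigns to each $j\in\mathcal V$ a nondecreasing sequence $r_j(k)$ of nonnegative integers, with $r_j(0)\le1$ and $r_j(k+1)\le r_j(k)+1$. Agent $j$ *advances* in step $k$ if its counter increases. A regular agent $i$ is *held* at time $k$ if either

- **(H1)** at least $F+1$ neighbors $j$ have $r_j(k)<r_i(k)$, or
- **(H2)** $r_i(k)=0$ and at most $F$ neighbors $j$ have $r_j(k)>0$.

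**Lemma 2.** Let $\mathcal G$ be $(F+1,F+1)$-robust. Suppose that no regular agent ever advances while (H1) applies to it, and that in each step $k\ge K$ every regular agent that is not held advances. Let $T\le\infty$ be the first time $k\ge K$ at which all regular counters are positive. Then for each $i\in\mathcal R$:

1. If $T=\infty$, then $r_i(k)\le N-1$ for all $k$.
2. If $T<\infty$, then $r_i(k)\ge k-T+1$ for $k\ge T$, and agent $i$ fails to advance in at most $r_i(T)-1$ steps $k\ge T$.
3. If $K=0$, then $r_i(k)\le N+1$ for all $k\le T$.

*Proof.* Let $\mathcal Z(t)=\{j\in\mathcal V:r_j(t)=0\}$ and $z(t)=|\mathcal Z(t)\cap\mathcal R|$. We first show that

$$
\mathcal Z(t)\text{ is closed}\ \Longrightarrow\ \max_{i\in\mathcal R}r_i(t)\le N-z(t). \tag{3}
$$

Let $\mathcal Z(t)$ be closed. Suppose that at time $t$ no regular counter equals some integer $h\ge1$, while some regular counter exceeds $h$. Put $\mathcal U=\{j\in\mathcal V:r_j(t)\ge h\}$. Each regular $i\in\mathcal U$ advanced from $h$ to $h+1$ in a step $k<t$. As (H1) did not apply, at most $F$ of its neighbors had $r_j(k)<h$. No counter decreases, malicious ones included, so at most $F$ neighbors of $i$ lie outside $\mathcal U$. Thus $\mathcal U$ is closed and disjoint from $\mathcal Z(t)$, contrary to Lemma 1. Every integer from $1$ to the largest regular counter is therefore taken by a regular agent outside $\mathcal Z(t)$. This gives (3).

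Next, suppose that $K\le t<T$ and $z(t+1)=z(t)$. Then $\mathcal Z(t)$ contains regular agents, and all of them are held, necessarily by (H2). Hence

$$
K\le t<T\ \text{ and }\ z(t+1)=z(t)\ \Longrightarrow\ \mathcal Z(t)\text{ is closed}. \tag{4}
$$

1) The sequence $z(t)$ is eventually constant and positive. By (3) and (4), $r_i(t)\le N-1$ for all large $t$, and so for all $t$.

2) At a time $k\ge T$, a regular agent with the smallest regular counter is not held, because only malicious agents can be below it. The smallest regular counter thus grows by one in each step, which gives $r_i(k)\ge k-T+1$. Between times $T$ and $k$, the number of steps in which $i$ does not advance is $(k-T)-(r_i(k)-r_i(T))\le r_i(T)-1$.

3) Let $t$ be the last time with $t\le k$ at which $\mathcal Z(t)$ is closed. By (4), $z$ decreases in each step strictly between $t$ and $k$. Hence $k-t\le z(t)+1$, and (3) gives $r_i(k)\le N-z(t)+(k-t)\le N+1$. If there is no such $t$, then $z$ decreases in every step before $k$. In that case $k\le N$ and $r_i(k)\le k+1\le N+1$. ∎

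### B. Protocol 1

Fix a grid spacing $\delta>c_0+c_1$. Each regular agent takes as $\hat x_i(0)$ the point of $\delta\mathbb Z$ nearest to $x_i(0)$, rounding ties down. In step $k$ it proceeds as follows.

1. *(Counting)* For each level $\theta\in\delta\mathbb Z$, and for $j$ equal to $i$ or to a neighbor, let
$$r_j^\theta(k)=\bigl|\{t\in\{0,\dots,k\}:\hat x_j(t)>\theta\}\bigr|.$$
2. *(Local update)* Set
$$x_i(k+1)=\min\{\theta\in\delta\mathbb Z:\ i\text{ is held at time }k\text{ in the system }r^\theta\}. \tag{5}$$
3. *(Communication update)* Apply the trigger (2).

The counters are never transmitted. They are read off a finite histogram of the values that each neighbor has displayed.

**Theorem 1.** Let $c_0,c_1\ge0$ and $\delta>c_0+c_1$. Under the $F$-total model, Protocol 1 reaches resilient consensus at the error level $0$ if and only if $\mathcal G$ is $(F+1,F+1)$-robust. As in [1], the safety interval is the convex hull of the values $x_i(0),\hat x_i(0)$, $i\in\mathcal R$. On such graphs:

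1. After finitely many steps all regular states equal one constant, and no regular agent transmits again.
2. Let $y_i(k)$ be the point of $[\hat x_i(k)-\delta/2,\hat x_i(k)+\delta/2]$ nearest to $x_i(0)$. The outputs $y_i(k)$, $i\in\mathcal R$, always lie in $\mathcal S_0$ and eventually differ by at most $\delta$.

*Proof.* (Necessity) Take disjoint closed sets $\mathcal V_1,\mathcal V_2$ from Lemma 1. Give their agents distinct grid values $a_1$ and $a_2$, and let their malicious members keep these values. Suppose that all of $\mathcal V_1$ has displayed $a_1$ up to time $k$. A regular agent of $\mathcal V_1$ is not held at any level $\theta<a_1$, since all counters in $\mathcal V_1$ equal $k+1$. It is held at $a_1$ by (H2). By induction it stays at $a_1$, and likewise the agents of $\mathcal V_2$ stay at $a_2$.

(Sufficiency) We begin with safety. Let $a$ and $b$ be the least and the greatest regular $\hat x_i(0)$. Suppose that all regular messages up to time $k$ lie in $[a,b]\cap\delta\mathbb Z$. At a level $\theta<a$ all regular counters equal $k+1$, so no regular agent is held. At the level $b$ they all vanish, so every regular agent is held. The minimum in (5) therefore exists and lies in $[a,b]$. Distinct grid points differ by more than the threshold in (2), so $\hat x_i(k+1)=x_i(k+1)$. This completes the induction.

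We turn to consensus. Call $\theta\in\delta\mathbb Z$ an *eventual lower bound* if there is a $K$ such that $x_i(k+1)\ge\theta$ for all $i\in\mathcal R$ and $k\ge K$. The level $a$ is one and $b+\delta$ is not. Let $\theta$ be the largest one, with its time $K$.

The system $r^\theta$ satisfies the hypotheses of Lemma 2. At any time, (H1) implies $x_i(k+1)\le\theta$, so that $i$ does not advance. For $k\ge K$, an agent that is not held at $\theta$ has $x_i(k+1)\ne\theta$. Hence $x_i(k+1)>\theta$, and it advances.

If $T<\infty$ in Lemma 2, every regular agent eventually advances in all steps. Then $\theta+\delta$ is an eventual lower bound, contrary to the choice of $\theta$. So $T=\infty$, and each regular agent displays a value above $\theta$ at most $N-1$ times. Consequently $x_i(k)=\hat x_i(k)=\theta$ for all $i\in\mathcal R$ and all large $k$. This proves 1).

For 2), each point of $[a,b]$ is within $\delta/2$ of $\mathcal S_0$. The interval defining $y_i(k)$ thus contains a point of $\mathcal S_0$, and $y_i(k)$ lies between that point and $x_i(0)$. Eventually all regular outputs lie in $[\theta-\delta/2,\theta+\delta/2]$. ∎

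With $\delta=c$, part 2) gives the error level $c$ inside $\mathcal S_0$ whenever

$$c_0+c_1<c,$$

for networks of every size. This should be compared with (1).

Theorem 1 does not give exact agreement inside $\mathcal S_0$ for arbitrary real initial states, and we claim no polynomial bound on its number of transmissions. The next section addresses both points.

## IV. Protocol 2

In the second protocol, the agents search for a value that all of them support. Each candidate value, which we call a *label*, has its own counter system. The counters tell the agents when to stop searching.

Fix $c\ge0$. The message of agent $j$ consists of an interval $I_j(k)=[l_j(k),u_j(k)]$ with $l_j(k)\le u_j(k)$, and a finite set $Q_j(k)\subset\mathbb R$. Regular agents start with $I_i(0)=\{x_i(0)\}$ and $Q_i(0)=\emptyset$. For $q\in\mathbb R$, define

$$r_j^q(k)=\bigl|\{t\in\{0,\dots,k\}:q\in Q_j(t)\}\bigr|.$$

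Agent $j$ *supports* $q$ at time $k$ if $r^q_j(k)>0$. A regular agent $i$ is *awake* at time $k$ if $r_i^q(k)\le k/2$ for all $q$.

To *expand* its interval, agent $i$ replaces $u_i$ by the $(F+1)$th largest of its neighbors' values $u_j$, if that is larger. Likewise it replaces $l_i$ by the $(F+1)$th smallest $l_j$, if that is smaller. An agent with at most $F$ neighbors leaves its interval unchanged.

For $c>0$, put $\delta=c/2$ and divide the steps into *rounds* $p=0,1,\dots$. Round $p$ consists of $2^{p-h}$ *blocks* of $2^h$ steps, for $h=0,\dots,p$ in turn. It has $(p+1)2^p$ steps and starts at time

$$k_p=(p-1)2^p+1.$$

In step $k$, a regular agent $i$ acts as follows.

1. *(Interval update)* If it is not awake, it keeps its interval. If it is awake, it expands the interval. If moreover $c>0$ and the step ends a block, it then replaces the interval by its midpoint.
2. *(Proposals)* If it is not awake, it proposes nothing. If it is awake, there are two cases.
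   - For $c>0$, it proposes $\delta\lfloor l_i(k)/\delta\rfloor$ and $\delta\lceil l_i(k)/\delta\rceil$ when $k$ is the start of a round, and nothing at other times.
   - For $c=0$, it proposes $u_i(k)$. For each neighbor that supports at most $k!$ labels, it also proposes those of the labels that lie in $I_i(k)$.
3. *(Counting)* The set $Q_i(k+1)$ consists of the labels $q$ for which $i$ is not held at time $k$ in the system $r^q$, together with the proposed labels that $i$ does not yet support.
4. *(Local update)* If $Q_i(k+1)$ is empty, then $x_i(k+1)=x_i(k)$. Otherwise, with $q=\min Q_i(k+1)$, the new state is the point of $[q-c/2,q+c/2]$ nearest to $x_i(0)$.
5. *(Communication update)* It transmits if $I_i$ or $Q_i$ has changed. It sends the new interval and the labels that entered or left $Q_i$.

The set $Q_i(k+1)$ is finite, since (H2) applies to every label that is supported neither by $i$ nor by a neighbor.

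We need one property of the expansions.

**Lemma 3.** Let $\mathcal G$ be $(F+1,F+1)$-robust. If all regular agents expand in $N$ consecutive steps, with no midpoint taken in between, then the resulting intervals have a common point.

*Proof.* Otherwise some $\theta$ lies strictly above one resulting interval and strictly below another. In each of the $N$ steps, the sets $\{j\in\mathcal V:u_j(k)<\theta\}$ and $\{j\in\mathcal V:l_j(k)>\theta\}$ are then disjoint, and both contain regular agents. By Lemma 1, some regular agent in one of them has $F+1$ neighbors outside its set. The expansion removes this agent from the set, and no regular agent enters either set. Thus $N$ distinct regular agents leave while two others remain, which is impossible. ∎

We now state the second main result. For $c>0$, let $B=\lceil\log_2(2+2D/c)\rceil$, where $D$ is the length of $\mathcal S_0$. The agents know neither $N$ nor $D$.

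**Theorem 2.** Let $c\ge0$. Under the $F$-total model, Protocol 2 reaches resilient consensus at the error level $c$ with safety interval $\mathcal S_0$ if and only if $\mathcal G$ is $(F+1,F+1)$-robust. On such graphs the regular states are eventually constant, and the following bounds hold under every attack.

1. If $c>0$, each regular agent makes $O(N(N+B)\log(NB))$ transmissions, with an absolute implied constant. The same bound holds for the total number of real numbers it sends.
2. If $c=0$, each regular agent makes at most
$$10N+5+(4N+3)\min\{(10N+4)!,\ N+M\}$$
transmissions. Here $M$ is the number of distinct real numbers that malicious agents broadcast before time $10N+4$.

*Proof.* (Necessity) Take disjoint closed sets $\mathcal V_1,\mathcal V_2$ with initial states $a_1,a_2$, where $|a_1-a_2|>c$. Let the malicious members of $\mathcal V_s$ always display $(\{a_s\},\emptyset)$. By closedness, the regular members of $\mathcal V_s$ keep the interval $\{a_s\}$, so they propose only labels within $c/2$ of $a_s$. The first of them to support any other label would need $F+1$ supporting neighbors, all outside $\mathcal V_s$. This is impossible, so their states remain $a_s$.

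(Sufficiency) *Safety.* Among any $F+1$ neighbors, one is regular. The convex hull of the regular intervals therefore never grows, and it stays in $\mathcal S_0$.

Call a label *active* if some regular agent ever supports it. A regular agent that is among the first to do so was held by (H2), so it proposed the label. Every active label is thus within $c/2$ of $\mathcal S_0$. As in Theorem 1, the local update then keeps $x_i(k)$ in $\mathcal S_0$.

*Reduction to one common label.* Each system $r^q$ satisfies the hypotheses of Lemma 2 with $K=0$. Indeed, a proposal advances only a zero counter, to which (H1) cannot apply. Let $T_q\le\infty$ be the first time at which all regular agents support $q$, and let $T=\min_qT_q$. Lemma 2 has three consequences.

- (a) All regular agents are awake when $2N+2\le k\le T$, since their counters are at most $N+1$.
- (b) If $T<\infty$, no regular agent is awake when $k\ge2T$, since each has a counter of at least $k-T+1>k/2$.
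- (c) For each label $q$ and each $i\in\mathcal R$, the equivalence
$$q\in Q_i(k+1)\iff k\ge T_q$$
fails in at most $N+1$ steps $k<T_q$ and at most $N$ steps $k\ge T_q$.

Suppose that $T<\infty$. By (b), the number $\Lambda$ of active labels is finite. By (c), every regular $Q_i(k)$ eventually equals the nonempty set $\{q:T_q<\infty\}$. If $q^*$ is its minimum, the regular states are eventually constant and lie in $[q^*-c/2,q^*+c/2]$. This is the consensus condition.

By (c), each active label enters or leaves $Q_i$ at most $1+2(2N+1)$ times. By (b), the interval changes at most $2T$ times. Hence agent $i$ makes at most

$$
1+2T+(4N+3)\Lambda \tag{6}
$$

transmissions, and it sends $O(T+N\Lambda)$ real numbers. It remains to bound $T$ and $\Lambda$.

*Case 1: $c>0$.* Let $p=\lceil\log_2(4NB)\rceil$, and suppose that $T>k_{p+1}$. Since $k_p\ge2^p\ge2N+2$, all regular agents are awake from time $k_p$ to time $k_{p+1}$, by (a).

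Consider a block of round $p$ with at least $N$ steps, and let $[a,b]$ be the hull of the regular intervals at its start. By Lemma 3, the intervals share a point $\xi$ just before the midpoints are taken. The midpoints therefore lie in $[(a+\xi)/2,(\xi+b)/2]$, so the block at least halves the length of the hull.

For $h=\lceil\log_2N\rceil$, round $p$ contains $2^{p-h}\ge B$ such blocks. At time $k_{p+1}$ the regular intervals are thus single points, and their hull has length at most $2^{-B}D<\delta$. If the hull contains a grid point, all regular agents propose that point. If it does not, they all propose the grid point just below it. In every case, therefore,

$$T\le k_{p+1}+1=p\,2^{p+1}+2\le16pNB+2 .$$

It follows that $2T\le k_{p+2}$. By (b), proposals occur only at the times $k_0,\dots,k_{p+1}$, so $\Lambda\le2N(p+2)$. Substituting into (6) proves 1).

*Case 2: $c=0$.* Let $\Lambda(k)$ be the number of labels supported by at least one regular agent at time $k$. A label that becomes active in step $t$ is either one of the $N$ values $u_i(t)$, or is taken from a malicious agent that supports at most $t!$ labels. Hence $\Lambda(t+1)\le\Lambda(t)+N+F\,t!$. Since $\sum_{t<k}t!\le2(k-1)!$, we obtain $\Lambda(k)\le Nk+2F(k-1)!$.

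For $k\ge2N+2$ we have $Nk\le(k-1)(k-2)\le(k-1)!$, and $2F\le k-4$ by Lemma 1. Thus

$$
\Lambda(k)\le k!\qquad\text{for }k\ge2N+2. \tag{7}
$$

From time $2N+2$ on, the cap in the proposal rule therefore excludes no regular neighbor.

In the subgraph induced by $\mathcal R$, take a strongly connected component $\mathcal R_0$ with no incoming edge. All its outside neighbors in $\mathcal G$ are malicious, so it is closed. By Lemma 1 it is the only such component. Every regular agent can therefore be reached from every agent of $\mathcal R_0$ along a path of regular agents.

Suppose that $T>5N+2$. By (a), all regular agents are awake from time $2N+2$ to time $5N+2$. By Lemma 3, their intervals have a common point at time $t_1=3N+2$. Hence

$$\xi=\min_{i\in\mathcal R_0}u_i(t_1)$$

lies in the interval of every agent of $\mathcal R_0$ at time $t_1$. It remains there, because regular intervals never shrink when $c=0$. An agent attaining the minimum proposes $\xi$ in step $t_1$ and supports it afterwards.

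For $k\ge t_1$, the set $\{j\in\mathcal V:u_j(k)<\xi\}$ is disjoint from $\mathcal R_0$, so it is not closed. As long as it contains regular agents, one of them leaves it in each step, and none enters. The same holds for $\{j\in\mathcal V:l_j(k)>\xi\}$. Thus all regular intervals contain $\xi$ from time $4N+2$ on.

By (7) and the proposal rule, support for $\xi$ then travels one edge per step along regular paths. All regular agents support $\xi$ by time $5N+2$, a contradiction. So $T\le5N+2$, and (b) and (7) give $\Lambda=\Lambda(10N+4)\le(10N+4)!$.

Finally, for $c=0$ the regular agents only copy endpoints and labels. Every active label is therefore a regular initial state or a number broadcast by a malicious agent before time $10N+4$. Hence $\Lambda\le N+M$ as well, and (6) proves 2). ∎

**Remark 1.** Suppose that $c>0$ and the regular initial states lie on the grid $\delta\mathbb Z$, as is the case for data of finite precision. Then all active labels lie in $\mathcal S_0$. Taking $\min Q_i(k)$ itself as the state gives exact consensus in $\mathcal S_0$ with the polynomial bound of Theorem 2, part 1).

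**Remark 2.** Theorem 2 bounds the number of transmissions and not the time of the last one. The attacker may complete the support of a label late and so cause a transient. The total effect is limited: by (c), the regular states differ by more than $c$ at no more than $T+1+N(2N+1)\Lambda$ times. We also do not bound the memory needed to record a malicious neighbor that keeps sending new numbers.

The bounds of Theorem 2 grow with $N$. Some growth is unavoidable, even without an attack.

**Proposition 1.** Suppose that a size-free protocol reaches resilient consensus at an error level $c<1/2$, with safety interval $\mathcal S_0$, on all $(F+1,F+1)$-robust graphs. Then the number of transmissions of an agent is unbounded over the attack-free executions on these graphs with initial states in $\{0,1\}$.

*Proof.* Consider such executions on graphs in which every agent has at least $2F+1$ neighbors. One such graph is the complete graph on $2F+2$ nodes, which is $(F+1,F+1)$-robust because one of any two disjoint sets has at most $F+1$ nodes. Suppose that the largest number of transmissions in this class is a finite $L$. Let agent $v$ of a graph $\mathcal H$ make $L$ transmissions by time $t$.

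For $b\in\{0,1\}$, build a graph $\mathcal G_b$ as follows. Start from a complete graph on $2F+2$ agents with initial state $b$. Add layers $0,\dots,t$, each a copy of the agents of $\mathcal H$ with their initial states, and a layer $t+1$ of $2F+1$ copies of $v$. The agents of layer $0$ listen to the complete graph. A copy of $w$ in layer $s\ge1$ listens to the copies in layer $s-1$ of the neighbors of $w$, with its links in the same order. Finally, add an agent $o$ with initial state $0$ that listens to layer $t+1$. By Lemma 1, this execution belongs to the class.

By induction on $s$, a copy of $w$ in layer $s$ has the same messages as $w$ at all times before $s$. The agents of layer $t+1$ thus repeat the $L$ transmissions of $v$, and by maximality they make no others. Hence $x_o(k)$ is the same in $\mathcal G_0$ and $\mathcal G_1$.

The agents of the complete graph behave as they would in isolation, where safety keeps their states at $b$. So $\limsup_k|x_o(k)-b|\le c$ for both $b=0$ and $b=1$. This contradicts $c<1/2$. ∎

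## V. Numerical Example

We compare the protocols on a network where the outcome can be computed by hand. Let $F=1$, $c_0>0$, $c_1=0$ and $s\ge3$.

Three regular agents $v_1,v_2,v_3$ form a complete graph, and a malicious agent $m$ listens to them. Add regular agents $s,s-1,\dots,1$ in this order. Agent $i$ listens to $m$, to $v_1$ and to agent $i+1$, where agent $s+1$ means $v_2$. Finally, let agents $2,\dots,s$ also listen to agent $1$. By Lemma 1 the graph is $(2,2)$-robust, and $N=s+3$.

The initial states are $x_1(0)=0$, $x_i(0)=2^{i-2}c_0$ for $2\le i\le s$, and $2^{s-1}c_0$ for $v_1,v_2,v_3$. Agent $m$ always displays $-c_0$.

Run either protocol of [1] with $\hat x_i(0)=x_i(0)$ and weight $1/3$ on each retained neighbor. An agent $i$ with $2\le i\le s$ discards $-c_0$ and one copy of $2^{s-1}c_0$. It averages $0$, $x_i$ and $2x_i$, and so does not move. Agent $1$ retains only the value $c_0$. It stays in $[0,c_0]$ and never triggers. The error therefore remains at least

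$$(2^{N-4}-1)\,c_0 ,$$

which exceeds $10^9c_0$ for $N=34$. No analysis of E-MSR can thus remove the exponential factor from (1).

With the same threshold and $\delta=2c_0$, Protocol 1 leaves $v_1,v_2,v_3$ at their initial value. By Theorem 1, all regular agents reach exactly this value and stop transmitting, for every $N$ and every behavior of $m$.

## VI. Conclusion

On fixed synchronous $(F+1,F+1)$-robust networks, agents with memory can reach resilient consensus at any error level, including zero, with finitely many transmissions and no knowledge of the network size. For positive error levels, the number of transmissions is polynomial in $N$ and in the number of bits of accuracy.

We leave open whether exact consensus on arbitrary real states is possible for size-free protocols with polynomially many transmissions under every attack. It would also be useful to bound the memory of the agents, and to determine the true growth rate in Proposition 1.

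## References

[1] Y. Wang and H. Ishii, "Resilient consensus through event-based communication," arXiv:1811.00691, 2018.

[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[3] N. H. Vaidya, L. Tseng, and G. Liang, "Iterative approximate Byzantine consensus in arbitrary directed graphs," in *Proc. ACM PODC*, 2012.

[4] H. Matsume, Y. Wang, and H. Ishii, "Resilient self/event-triggered consensus based on ternary control," arXiv:2012.13158, 2020.

[5] L. Yuan and H. Ishii, "Event-triggered approximate Byzantine consensus with multi-hop communication," arXiv:2204.08883, 2022.

[6] B. Szymanski, Y. Shi, and N. Prywes, "Terminating iterative solution of simultaneous equations in distributed message passing systems," in *Proc. ACM PODC*, 1985.

[7] B. Charron-Bost and S. Moran, "MinMax algorithms for stabilizing consensus," arXiv:1906.09073, 2019.

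[8] D. Angluin, M. J. Fischer, and H. Jiang, "Stabilizing consensus in mobile networks," in *Proc. DCOSS*, 2006.

[9] T. K. Srikanth and S. Toueg, "Simulating authenticated broadcasts to derive simple fault-tolerant algorithms," *Distributed Computing*, vol. 2, 1987.

[10] B. Charron-Bost, M. Függer, and T. Nowak, "Fast, robust, quantizable approximate consensus," in *Proc. ICALP*, 2016.

[11] S. M. Dibaji, H. Ishii, and R. Tempo, "Resilient randomized quantized consensus," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[12] Y. Wang and H. Ishii, "An event-triggered approach to quantized resilient consensus," *Int. J. Robust Nonlinear Control*, vol. 30, 2020.

[13] J. Usevitch and D. Panagou, "Resilient finite time consensus: A discontinuous systems perspective," arXiv:2002.00040, 2020.

[14] M. S. Khan, L. Tseng, and N. H. Vaidya, "Exact Byzantine consensus on arbitrary directed graphs under local broadcast model," in *Proc. OPODIS*, 2019.

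[15] A. I. Rikos, C. N. Hadjicostis, and K. H. Johansson, "Finite time quantized average consensus with transmission stopping guarantees and no quantization error," *Automatica*, vol. 163, 111522, 2024.
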